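# The Robustness Margin of MRAC with Memory for Discrete-Time Linear Systems with Unmeasured Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model reference adaptive control (MRAC) with memory stores what it has learned about each subsystem of a switched plant and recalls it when that subsystem returns. This paper determines how much modelling error can be tolerated when the switching signal is not measured. The plant is discrete-time, has $m$ inputs, and switches with dwell time $\tau$ among $M\ge2$ unknown subsystems that satisfy the matching conditions with known norm bounds. For $\tau\ge C\log^2M$, the largest relative error under which a deterministic controller can keep the state bounded has the exact order

$$\min\Big\{1,\ \sqrt{\frac{\tau}{M}+\frac{\log\tau}{m}}\Big\}$$

in the worst case over state dimensions and reference models. The constants depend only on the norm bounds. The same law holds for output-feedback stabilization of uniformly stabilizable and detectable subsystems, without matching conditions. The term $\tau/M$ is the contribution of memory, and it has a price. Once the error exceeds a constant multiple of $\sqrt{(\log\tau)/m}$, every deterministic controller has a doubly exponential worst-case learning transient. No excitation is assumed. The controllers are not computationally efficient.

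## I. INTRODUCTION

A switched system moves among a family of subsystems as payloads, operating points or actuator configurations change [3]. When the subsystems are uncertain and keep returning, an adaptive controller should be able to profit from having met them before.

Switched MRAC usually assigns one estimator to each subsystem [4], [5]. Patel, Basu Roy and Bhasin [1], [2] add a memory stack with one slot per subsystem, so that learning continues while a subsystem is inactive. They obtain exponential convergence under intermittent initial excitation. In [1] the model is exact, the input matrices are known, and the measured switching signal tells the controller which slot to read.

Without that signal, one approach is to learn afresh after each switch. The design in [6] uses noise-free data and a dwell time longer than its data window, and [7] needs excitation after every switch. Another approach is to compare the data with a list of models [8], [9], [11], or with experiments recorded beforehand on each subsystem [10]. These works give sufficient conditions for particular designs. For one unknown time-invariant plant, a transient exponential in the dimension is unavoidable [12]. An inverse-polynomial robustness margin can be attained efficiently in the fully actuated case [13], and exhaustive search gives a larger margin [14]. We know of no earlier result that determines the best possible relation between robustness, switching speed and the number of subsystems.

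This paper finds that relation in discrete time. Let $\delta$ be the size of the modelling error relative to the state and the input. The main observation is that a single input can test about $\delta^{-2}$ stored models at once. For a fixed small $\delta$, a dwell time proportional to $M$ then suffices in every dimension. If the subsystems need not recur, the dwell time must be exponential in $m$. The contributions, all for deterministic controllers and known norm bounds, are:

- The worst-case margin $\min\{1,\sqrt{\tau/M+(\log\tau)/m}\}$, up to constants, for $\tau\ge C\log^2M$ (Corollary 1). It is attained without knowing the subsystems. It cannot be improved by knowing both the subsystems and the possible switching instants.
- The same law for output-feedback stabilization of uniformly stabilizable and detectable subsystems (Theorem 2 and Corollary 1).
- A transition in the cost of learning at $\delta^2\asymp(\log\tau)/m$. Below it, the overshoot is at most the exponential of a polynomial. Above it, in the range stated in Corollary 2, the optimal overshoot is $\exp\exp(\Theta(Mm\delta^2))$.

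The worst-case plants have input matrices with different ranges, as when actuators are rerouted. If the reference input matrix has full column rank and is well conditioned, this cannot happen, and Theorem 1 gives a constant margin. Tracking is obtained up to a prescribed tolerance on most of the time axis. Parameter convergence is not claimed.

Several ideas are borrowed. Search through a finite net comes from [14], [15], and elimination of inconsistent hypotheses from [16]. Counting the pairs that an experiment separates follows [17]. The principle that a poor action should be informative appears in [18]. Weighting small pools of recurring hypotheses is standard in online learning with long-term memory [19], [20]. The term $(\log\tau)/m$ and the use of nearly orthogonal vectors have counterparts for misspecified linear bandits [21], [22].

***Notations***: $\|\cdot\|$ is the Euclidean or induced norm, $|\cdot|$ is cardinality for sets, and $\log$ is the natural logarithm. The letters $c$ and $C$ denote small and large positive constants that may change from line to line. Unless stated otherwise, they depend only on the bound $L$ and the tolerance $\varepsilon$ introduced below.

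## II. PROBLEM FORMULATION AND PRELIMINARIES

### A. System description

The plant and the reference model are

$$x_{t+1}=A_{\sigma(t)}x_t+B_{\sigma(t)}u_t+w_t,\tag{1}$$

$$x^m_{t+1}=A_mx^m_t+B_mr_t,\qquad x^m_0=0,\tag{2}$$

where $x_t\in\mathbf R^n$, $u_t,r_t\in\mathbf R^m$, $\sigma(t)\in\{1,\dots,M\}$ and $M\ge2$. The reference satisfies $\|r_t\|\le\bar r$ for some $\bar r\ge0$. The tracking error is $e_t=x_t-x^m_t$.

***Assumption 1***: For some $L\ge2$, $\|A_m\|\le1-1/L$ and $\|B_m\|\le L$. Every subsystem belongs to the set $\mathcal P$ of pairs $(A,B)$ for which there are gains $K_x,K_r$ with

$$A+BK_x^T=A_m,\qquad BK_r^T=B_m,\qquad \|A\|,\|B\|,\|K_x\|,\|K_r\|\le L.\tag{3}$$

***Assumption 2***: Consecutive switching instants are at least $\tau$ apart, where $\tau$ is a positive integer, and for some $\delta>0$,

$$\|w_t\|\le\delta(\|x_t\|+\|u_t\|+\bar r).\tag{4}$$

The equalities in (3) are the matching conditions of [1]. The error $w_t$ is otherwise arbitrary, so it may be nonlinear and time-varying.

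A *controller* is any deterministic causal rule that computes $u_t$ from $x_0,\dots,x_t$ and $r_0,\dots,r_t$. It knows $L,M,\tau,\delta,\bar r$ and the reference model. It knows neither the subsystems nor $\sigma$.

### B. Adaptive Control Law

Put $R=9L^6$, and let $\mathcal B$ be the closed ball of radius $R+1$ about the origin. The control has the form

$$u_t=\rho_tz_t,\qquad \rho_t=\max\{\|e_t\|,\bar r\},\qquad z_t\in\mathcal B.\tag{5}$$

If $\rho_t=0$, the state stays at zero from then on, so we assume $\rho_t>0$. By (2), $\|x^m_t\|\le L^2\bar r$, and hence $\|x_t\|\le2L^2\rho_t$.

After applying $u_t$, the controller measures

$$Y_t=(e_{t+1}-A_me_t)/\rho_t.\tag{6}$$

By (3), a model $\theta=(A,B)\in\mathcal P$ predicts the value $f_\theta(z_t)$ for $Y_t$, where

$$f_\theta(z)=B(z-z_\theta),\qquad z_\theta=(K_x^Tx_t+K_r^Tr_t)/\rho_t,\qquad\|z_\theta\|\le3L^3.\tag{7}$$

Distances between models are measured in the norm $\max\{\|A\|,\|B\|\}$. If $\theta$ is within $\delta$ of the active subsystem, then (4) gives

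$$\|Y_t-f_\theta(z_t)\|\le\delta\big(2(2L^2+R+1)+1\big)\le\nu,\qquad\nu:=5R\delta.\tag{8}$$

### C. Control Objective

Given $\varepsilon\in(0,1]$, the aim is to keep the state bounded and to have $\|e_t\|\le\varepsilon\bar r$ at all but a fraction $\varepsilon$ of the times. For $\bar r=0$, the aim is exponential convergence.

The *robustness margin* $\delta^*(\tau,M,m)$ is the supremum of the $\delta$ with the following property. For every $n$, every $\bar r$ and every admissible reference model, some controller keeps $x_t$ bounded for all initial states, plants and signals allowed by Assumptions 1–2.

### D. Preliminary Definitions

We isolate what is needed from (7), since it will also be used for output feedback. Fix $0<\eta\le1\le R$. A *step* consists of finitely many affine maps $f_j$ from $\mathbf R^d$ to a Euclidean space, and points $z_j$, such that

$$f_j\text{ is }R\text{-Lipschitz},\qquad\|z_j\|\le R,\qquad\|f_j(z_j)\|\le\eta.\tag{9}$$

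An input $z$ in the ball $\mathcal B\subset\mathbf R^d$ of radius $R+1$ is chosen, and a vector $Y$ is observed. The observation *refutes* model $j$ if $\|Y-f_j(z)\|>\nu$. The observation and the step are *bad* if $\|Y\|>5\eta$.

***Definition***: Let $\pi$ be a probability distribution on the models. An input $z$ is *$q$-informative* for $\pi$ if every bad $Y$ refutes models of total mass at least $q$.

### E. First Layer: Probing

***Lemma 1***: *There are $c,C$, depending only on $R$ and $\eta$, such that the following hold for every step and $0<\nu\le c$.*

*(a) For every $\pi$, some $z\in\mathcal B$ is $ce^{-C\nu^2d}$-informative.*

*(b) If $\pi$ is uniform on $s$ models, the $c\min\{1,1/(s\nu^2)\}$-informative inputs contain a measurable set that fills at least a fraction $e^{-Cd}$ of the volume of $\mathcal B$.*

**Proof**: Assume $\nu\le\eta^2/(32R^2)$. Put $\bar z=\sum_j\pi_jz_j$ and $\beta=\eta/(3R^2)$. We only use inputs with $\|z-\bar z\|\le\eta/R$, and these lie in $\mathcal B$.

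Call an ordered pair $(i,j)$ a *conflict* if $\|f_i(z_j)\|\ge2\eta$. This means that model $i$ expects the input preferred by model $j$ to fail. Give the pair the mass $\pi_i\pi_j$.

***Case 1***: The conflicts have total mass less than $\beta/2$.

Suppose a bad $Y$ does not refute $i$. Then $\|f_i(\bar z)\|>5\eta-\nu-\eta\ge3\eta$. Now $f_i(\bar z)=\sum_j\pi_jf_i(z_j)$, and $\|f_i(z_j)\|\le3R^2$ by (9). Hence the indices $j$ for which $(i,j)$ is a conflict have mass at least $\beta$.

The unrefuted models therefore have mass at most $1/2$. Every $z$ within $\eta/R$ of $\bar z$ is $\frac12$-informative, which proves both claims.

***Case 2***: The conflicts have total mass at least $\beta/2$.

Let $J$ be a set of models, and let $U\ne\{0\}$ be a subspace containing $z_j-\bar z$ for all $j\in J$. Say that $z$ *separates* $(i,j)$ if $\|f_i(z)-f_j(z)\|>2\nu$. Let $p(z)$ be the mass of the separated conflicts $(i,j)$ with $j\in J$. Any observation refutes a member of each separated pair, so $z$ is $p(z)/2$-informative.

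Take $z=\bar z+\zeta'+\zeta''$ with independent random vectors $\zeta',\zeta''$. The first is uniform on the sphere of radius $\eta/(2R)$ in $U$. The second is uniform in the ball of that radius in $\mathbf R^d$. We claim that every conflict $(i,j)$ with $j\in J$ satisfies

$$\Pr\{z\text{ separates }(i,j)\}\ge c\,e^{-C\nu^2\dim U}.\tag{10}$$

Since $\|f_i(z_j)-f_j(z_j)\|\ge\eta$, there is a unit vector $a$ with $a^T(f_i-f_j)(z_j)\ge\eta$. Write

$$a^T(f_i-f_j)(\bar z+\zeta)=\alpha+v^T\zeta.$$

If $\alpha\ge\eta/2$, the pair is separated whenever $v^T(\zeta'+\zeta'')\ge0$. This has probability at least $1/2$.

Otherwise $v^T(z_j-\bar z)\ge\eta/2$, so the projection of $v$ on $U$ has norm at least $\eta/(4R)$. Condition on $\zeta''$ and use the symmetry of $\zeta'$. The probability in (10) is then at least

$$\tfrac12\Pr\{|v^T\zeta'|>2\nu\}\ge\tfrac12\Pr\{|\omega_1|>\kappa\},\qquad\kappa=16R^2\nu/\eta^2\le\tfrac12,$$

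where $\omega$ is uniform on the unit sphere of $\mathbf R^l$ and $l=\dim U$.

Write $\omega=g/\|g\|$ with $g$ standard Gaussian. The independent events $|g_1|>2\kappa\sqrt l$ and $\sum_{i\ge2}g_i^2\le2l$ together imply $|\omega_1|>\kappa$. Their probabilities are at least $ce^{-4\kappa^2l}$ and $1/2$. This proves (10).

For (a), let $J$ contain all models and let $U=\mathbf R^d$. Then $\mathbb E\,p(z)\ge ce^{-C\nu^2d}$, so some $z$ attains this bound.

For (b), put $k=\min\{s,\lceil\nu^{-2}\rceil\}$. Let $J$ consist of the $k$ models that occur most often as the second member of a conflict. The corresponding conflicts have mass at least $\beta k/(2s)$. We can take $\dim U\le k$, so that $\nu^2\dim U\le2$. By (10), $\mathbb E\,p(z)\ge c_1k/s$ for a constant $c_1>0$.

Since $p(z)\le k/s$, the event $p(z)\ge c_1k/(2s)$ has probability at least $c_1/2$. Fix a value of $\zeta'$ for which this remains true conditionally. The resulting inputs fill a fraction at least $c_1/2$ of a ball of radius $\eta/(2R)$, and hence a fraction at least $e^{-Cd}$ of $\mathcal B$. ∎

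***Remark***: Part (b) is where memory helps. The stored models indicate a subspace of dimension about $\nu^{-2}$, and a probe confined to that subspace stays visible above the modelling error.

The dependence on $d$ disappears when the input matrices share a well-conditioned range.

***Lemma 2***: *Suppose that $\|B_mz\|\ge\|z\|/L$ for all $z$, and that $\nu\le\eta$. For the maps (7) and every $\pi$, some $z\in\mathcal B$ is $c$-informative, where $c$ depends only on $L$ and $\eta$.*

**Proof**: By (3), each $K_r$ is invertible and $B=B_mK_r^{-T}$, so $\|Bz\|\ge\|z\|/L^2$. The mean $\bar f=\sum_j\pi_jf_j$ has the form $\bar f(z)=B_m(Ez-v)$ with $E$ square, and $\|\bar f(0)\|\le3L^4$.

If $\bar f$ has a zero in $\mathcal B$, let $z$ be that zero. Otherwise take $z$ on the boundary of $\mathcal B$: in $\ker E$ if $E$ is singular, and on the segment from $0$ to $E^{-1}v$ if it is not. Then $\|\bar f(z)\|\le3L^4$, whereas $\|f_j(z)\|\ge(R-3L^3)/L^2\ge6L^4$. In either case, $\|\bar f(z)\|\le\|f_j(z)\|/2$ for all $j$.

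Let a bad $Y$ refute mass $q<1$. Comparison with an unrefuted model gives $\|Y\|\le C$ and $\|\bar f(z)\|\le(\|Y\|+\nu)/2$. Therefore

$$2\eta\le\|Y-\bar f(z)\|\le\sum_j\pi_j\|Y-f_j(z)\|\le\nu+Cq,$$

and $q\ge\eta/C$. ∎

### F. Second Layer: Memory Stacks

Let $\delta\le1$, and let $\mathcal N$ be a maximal $\delta$-separated subset of $\mathcal P$. A *stack* is an element of $\mathcal N^M$, that is, $M$ slots holding one model each. The usual volume bound gives

$$\log|\mathcal N^M|\le D:=Mn(n+m)\log(3L/\delta).\tag{11}$$

A stack is *correct* if slot $i$ is within $\delta$ of subsystem $i$ for every $i$. A correct stack exists by the maximality of $\mathcal N$.

The controller keeps a set $\mathcal S$ of stacks, initially $\mathcal N^M$. Time is divided into *frames* of $T\le\tau$ steps, and the stacks are maintained as follows.

1. At the start of a frame, every stack in $\mathcal S$ begins its *first pass* with all its slots *live*.
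2. After each step, the slots whose models were refuted cease to be live.
3. When a first pass has no live slot left, all $M$ slots of that stack become live again, and its *second pass* begins with the next step.
4. When a second pass has no live slot left, the stack is permanently discarded from $\mathcal S$.

***Property 1***: *A correct stack is never discarded.*

Indeed, $\sigma$ changes at most once within a frame. By (8), the first pass cannot end before that change. During the second pass $\sigma$ is constant, so the slot of the active subsystem stays live.

### G. Input Selection Design

Two rules for choosing $z_t$ are used.

***Recall rule***: At the start of each frame, set $\mathcal F=\mathcal S$. An input *serves* a stack if that stack has already been discarded, or if the input is informative at the level of Lemma 1(b) for the uniform distribution on its live slots. At each step, choose $z_t\in\mathcal B$ to serve as many members of $\mathcal F$ as possible. Remove the unserved members from $\mathcal F$, but not from $\mathcal S$.

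***Search rule***: Give each live slot of each stack in $\mathcal S$ the weight $1$ during a first pass and $1/(2M)$ during a second pass. Normalize the weights to a distribution $\pi$. Choose $z_t$ by Lemma 1(a), or by Lemma 2 in case (iii) below.

The following table lists three sufficient conditions, each with a learning cost $\Lambda$.

| Case | Condition | Rule | $\Lambda$ |
|---|---|---|---|
| (i) | $\tau\ge C(\delta^2M+\log M)$ | recall | $D\,e^{Cm(\delta^2M+\log M)}$ |
| (ii) | $\tau\ge Ce^{C\delta^2m}\log M$ | search | $CD\,e^{C\delta^2m}$ |
| (iii) | $\tau\ge C\log M$, with $B_m$ as in Lemma 2 | search | $CD$ |

***Lemma 3***: *Fix $\eta,\gamma\in(0,1]$, and let the constants depend on $L,\eta,\gamma$. Suppose that $\delta\le c$ and that one of (i)–(iii) holds. Then $T\le\tau$ can be chosen so that every time interval $I$ contains at most $\gamma|I|+\Lambda$ bad steps.*

**Proof**: An interval $I$ meets at most $|I|/T+2$ frames.

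***Case 1***: The recall rule.

Consider a stack that is served throughout a frame and is not discarded. When it has $s$ live slots, a bad step removes at least $c\min\{s,\nu^{-2}\}$ of them. One pass thus contains at most $\nu^2M/c$ bad steps with $s\ge\nu^{-2}$, and at most $1+(\log M)/c$ others. The frame therefore has at most

$$N_b=C(\delta^2M+\log M)$$

bad steps. Choose $T=\lceil N_b/\gamma\rceil$, which is at most $\tau$ by (i).

By Lemma 1(b) and averaging over $\mathcal B$, each step retains at least a fraction $e^{-Cm}$ of $\mathcal F$. At least a fraction $e^{-CmT}$ of $\mathcal S$ is thus served throughout the frame. If the frame has more than $N_b$ bad steps, all these stacks are discarded. By (11) and Property 1, this happens in at most $De^{CmT}$ frames.

The number of bad steps in $I$ is consequently at most $\gamma|I|+2N_b+TDe^{CmT}$, which has the stated form.

***Case 2***: The search rule.

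Each input is $q$-informative, with $q=ce^{-C\delta^2m}$ in (ii) and $q=c$ in (iii). Let $W$ be the total weight. Starting a second pass adds weight $1/2$, and it is triggered by the loss of weight at least $1$ from the same stack. Hence $W$ does not increase within a frame, and a bad step multiplies it by at most $1-q/2$.

Let $\mathcal S$ and $\mathcal S'$ be the sets of stacks before and after a frame. The weight starts at $M|\mathcal S|$ and ends at no less than $|\mathcal S'|/(2M)$. The frame therefore has at most

$$N_b+\frac2q\log\frac{|\mathcal S|}{|\mathcal S'|}$$

bad steps, where $N_b=(2/q)\log(2M^2)$. Again $T=\lceil N_b/\gamma\rceil$ is at most $\tau$. The logarithms telescope over consecutive frames, so $I$ contains at most $\gamma|I|+2N_b+2D/q$ bad steps. ∎

## III. STABILITY ANALYSIS

***Theorem 1.*** *Let Assumptions 1–2 hold and let $\varepsilon\in(0,1]$. There are $c,C$, depending only on $L$ and $\varepsilon$, with the following property. If $\delta\le c$ and one of (i)–(iii) holds, then the control law (5) with the corresponding rule gives*

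$$\|e_t\|\le e^{\Lambda}\max\big\{e^{-(t-s)/(4L)}\|e_s\|,\ \varepsilon\bar r\big\}\qquad\text{for all }t\ge s\ge0.\tag{12}$$

*In particular, the state and the input are bounded, and they converge to zero exponentially if $\bar r=0$. If $\bar r>0$, the set of times with $\|e_t\|>\varepsilon\bar r$ has upper density at most $\varepsilon$.*

**Proof**: Take $\eta=\varepsilon/(10L)$ and $a=1/(2L)$. Use the common Lyapunov function

$$V_t=\log P_t,\qquad P_t=\max\{\|e_t\|,\varepsilon\bar r\}\ge\varepsilon\rho_t.$$

If step $t$ is not bad, (6) gives

$$\|e_{t+1}\|\le(1-1/L)\|e_t\|+5\eta\rho_t\le(1-a)P_t.$$

At every step $\|Y_t\|\le C$, so $\|e_{t+1}\|\le GP_t$ for some $G\ge1$ depending only on $L$ and $\varepsilon$. Together these yield

$$V_{t+1}-V_t\le-a\,\mathbf 1\{\|e_{t+1}\|>\varepsilon\bar r\}+(a+\log G)\,\mathbf 1\{t\text{ is bad}\}.$$

Apply Lemma 3 with $\gamma=a\varepsilon/(2a+2\log G)$, and enlarge the constants in $\Lambda$ to absorb the factor $a+\log G$. Let $N(s,t)$ count the $k\in(s,t]$ with $\|e_k\|>\varepsilon\bar r$. Summation gives

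$$V_t-V_s+aN(s,t)\le\tfrac12a\varepsilon(t-s)+\Lambda.\tag{13}$$

If $N(s,t)=t-s$, then $P_t\le e^{\Lambda-a(t-s)/2}P_s$, which implies (12). Otherwise, apply this bound starting from the last $k\in(s,t]$ with $P_k=\varepsilon\bar r$. The density claim follows from (13) with $s=0$, because $V_t\ge\log(\varepsilon\bar r)$. ∎

For stabilization, neither the matching conditions nor state measurement is needed. Let $\bar r=0$, and suppose that only

$$y_t=H_{\sigma(t)}x_t+w'_t,\qquad\|w'_t\|\le\delta(\|x_t\|+\|u_t\|),$$

is measured. Assumption 1 is replaced by the following.

***Assumption 3***: For each unknown subsystem $(A,B,H)$ there are gains $K,F$ such that all five matrices have norm at most $L$ and, with $\lambda=1-1/L$,

$$\|(A+BK)^k\|\le L\lambda^k,\qquad\|(A+FH)^k\|\le L\lambda^k\qquad(k\ge0).$$

***Theorem 2.*** *Let Assumptions 2–3 hold. There are $c,C$, depending only on $L$, with the following property. If $\delta\le c$ and (i) or (ii) holds, some deterministic output-feedback controller gives $\|x_t\|\le\Gamma e^{-ct}\|x_0\|$ for all $t$. The constant $\Gamma$ depends only on $L,M,\delta$ and the dimensions.*

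**Proof**: If $\delta<c/\sqrt M$, design for the larger error $c/\sqrt M$, for which (i) only requires $\tau\ge C\log M$. We may thus assume $\log(1/\delta)\le C\log M$. We may also assume $x_0\ne0$, since the controller below otherwise keeps all signals at zero.

*Normalization.* Let $\mathcal N$ be a finite $\delta$-net inside the class of Assumption 3. For each model $\theta=(A,B,H)\in\mathcal N$, run the observer

$$\hat x_{t+1}=(A+FH)\hat x_t+Bu_t-Fy_t,\qquad\hat x_0=0.$$

With $\mu=1-1/(2L)$, define

$$\rho_{t+1}^2=\mu^2\rho_t^2+\|y_t\|^2+\|u_t\|^2,\qquad\rho_0=0.$$

We have $\rho_k\le\mu^{k-t}\rho_t$ for $k\le t$. Since $\lambda<\mu$, it follows that $\|\hat x_t\|\le C\rho_t$.

*Steps.* A step is now a block of $h$ samples starting at a multiple $t$ of $h$. Its stacked inputs are $\rho_tz$ with $z\in\mathbf R^{mh}$. If $\rho_t=0$, the input is zero and nothing is refuted. Otherwise the observation is

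$$Y=\rho_t^{-1}\Big(\mu^h\rho_t,\ \big(\mu^{h-1-j}y_{t+j},\ \mu^{h-1-j}u_{t+j}\big)_{0\le j<h}\Big),$$

so that $\|Y\|=\rho_{t+h}/\rho_t$. Let $f_\theta(z)$ be the same vector, with the outputs predicted by $\theta$ from the initial state $\hat x_t$. Let $\rho_tz_\theta$ consist of the inputs $K(A+BK)^j\hat x_t$ for $0\le j<h$.

Then $\|f_\theta(z_\theta)\|\le C\mu^h$ with $C$ independent of $h$. Fix $h$ so that this is at most $\eta=1/10$. Now (9) holds with $d=mh$ and an $R$ depending only on $L$. A step that is not bad at least halves $\rho$.

*The unmeasured state.* In terms of the active subsystem,

$$x_{t+1}=(A+FH)x_t+Bu_t-Fy_t+w_t+Fw'_t.$$

By the dwell time, a product of $k$ consecutive matrices $A+FH$ has norm at most $L^2(L^{1/\tau}\lambda)^k$. The remaining terms have norm at most $(L+1)\delta\|x_t\|+C\rho_{t+1}$. For $\tau\ge C$ and $\delta\le c$,

$$L^{1/\tau}\lambda+L^2(L+1)\delta\le\lambda_1:=1-3/(4L)<\mu.$$

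Variation of constants and the discrete Gronwall inequality give

$$\|x_t\|\le L^2\lambda_1^t\|x_0\|+C\rho_t.\tag{14}$$

Let $t_0\le\infty$ be the first block start with $\rho_{t_0}\ge\lambda_1^{t_0}\|x_0\|$. Within a block, $\|x\|+\rho$ grows by at most a constant factor. So (14) gives $\|x_t\|+\rho_t\le C\lambda_1^t\|x_0\|$ for $t\le t_0$, which settles the case $t_0=\infty$.

Since $\rho_t/\lambda_1^t$ is nondecreasing, $\|x_t\|\le C\rho_t$ for all $t\ge t_0$. From then on, each step multiplies $\rho$ by at most a constant $G\ge1$.

*Accuracy of a correct model.* Let $t$ be a block start and $t_0\le s\le t$. Suppose that $\sigma$ is constant on $[s,t+h)$ and that $\theta$ is within $\delta$ of the active subsystem. The error $x_k-\hat x_k$ evolves under the matrix $A+FH$ of $\theta$, with a forcing term of norm at most $C\delta\rho_{k+1}$. Thus

$$\|x_t-\hat x_t\|\le C\big((\lambda/\mu)^{t-s}+\delta\big)\rho_t.$$

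Put $g=\lceil C\log(1/\delta)\rceil$. If $t-s\ge gh$, we obtain $\|Y-f_\theta(z)\|\le C\delta$. Take this bound as $\nu$.

*Memory.* Use one stack at a time, in a fixed cyclic order on $\mathcal N^M$. Frames and passes are as in Section II-F, except that each pass begins with $g$ steps of zero input, during which refutations are ignored. At the other steps, apply Lemma 1 to the uniform distribution on the live slots, using part (b) in case (i) and part (a) in case (ii). If the second pass ends, apply zero input for the rest of the frame and then load the next stack.

Count removed slots as in Lemma 3, and recall that $g\le C\log M$. A frame in which the stack is retained has at most $N_b$ bad steps, where $N_b=C(\delta^2M+\log M)$ in case (i) and $N_b=Ce^{C\delta^2m}\log M$ in case (ii). Choose $\gamma>0$ with $2^{\gamma-1}G^\gamma\le2/3$, and use frames of $T=\lceil N_b/\gamma\rceil$ steps. The hypothesis ensures $hT\le\tau$.

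By the accuracy bound, the argument for Property 1 shows that a correct stack is retained in every frame that starts at or after $t_0$. At most $|\mathcal N|^M$ such frames therefore end with a change of stack. Each of these, and the partial frame containing $t_0$, multiplies $\rho$ by at most $G^T$. Every other frame after $t_0$ multiplies it by at most $(2/3)^T$. Together with $\|x_t\|\le C\rho_t$, this proves the theorem. ∎

## IV. WORST-CASE EXAMPLE

Let $n=m+1$, and let $\mathbf e$ be the first coordinate vector of $\mathbf R^n$. For a unit vector $b\in\mathbf R^m$, take

$$A=2\mathbf e\mathbf e^T,\qquad B(b)=\begin{bmatrix}b^T\\ I_m-bb^T\end{bmatrix},\qquad A_m=0,\qquad B_m=[\,\mathbf e\ \ 0\ \cdots\ 0\,].\tag{15}$$

There is one unstable state, and it is actuated through the input direction $b$. We have $B(b)^TB(b)=I_m$, so the full-column-rank assumption of [1] holds. Since $B(b)b=\mathbf e$, Assumption 1 holds with $K_x^T=-2b\mathbf e^T$ and $K_r^T=[\,b\ \ 0\ \cdots\ 0\,]$. Assumption 3 holds with $H=I_n$, $F=-A$ and $K=K_x^T$. Larger $n$ is obtained by padding with zeros.

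***Theorem 3.*** *Consider subsystems of the form (15), with $x_0=\mathbf e$, $r\equiv0$, switches only at multiples of $\tau$, and $\|w_t\|\le\delta\|u_t\|$.*

*(a) Suppose that*

$$\delta^2\ge\min\Big\{2,\ \frac{4\tau}M+\frac{8\log(2e\tau)}m\Big\}.$$

*There are $M$ subsystems such that, for every deterministic controller, even one that knows them, some $\sigma$ and $w$ give $\|x_t\|\ge2^t$ for all $t$.*

*(b) Suppose that $\delta^2\ge8\log(2\tau)/m$. For every deterministic controller, there are $M$ subsystems, $\sigma$ and $w$ that give $\|x_t\|\ge2^t$ for all $t<\exp(Mm\delta^2/8)$.*

**Proof**: Run the controller on the fictitious plant

$$x_{t+1}=Ax_t+B_0u_t,\qquad B_0=\begin{bmatrix}0\\ I_m\end{bmatrix},$$

whose first state equals $2^t$. We have $\|(B_0-B(b))u\|=\sqrt2\,|b^Tu|$. Say that $u$ *exposes* $b$ if this exceeds $\delta\|u\|$.

Suppose that in each window $[j\tau,(j+1)\tau)$, one of $b_1,\dots,b_M$ is exposed by none of the inputs. Make that subsystem active on the window, and put $w_t=(B_0-B(b_{\sigma(t)}))u_t$. The fictitious trajectory is then an admissible trajectory of (1). It remains to find suitable vectors. Draw $b_1,\dots,b_M$ independently and uniformly from $\{\pm m^{-1/2}\}^m$.

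(a) If $\delta^2\ge2$, nothing is ever exposed. Otherwise let $k=\lceil M/\tau\rceil$. For a set $J$ of $k$ indices and signs $s_i$, put $X=\|\sum_{i\in J}s_ib_i\|^2$.

The $m$ coordinates of this sum are independent. Each equals $\sqrt{k/m}\,\xi$, where $\mathbb Ee^{v\xi}\le e^{v^2/2}$ for all real $v$. With an independent standard Gaussian $g$,

$$\mathbb Ee^{\xi^2/4}=\mathbb Ee^{g\xi/\sqrt2}\le\mathbb Ee^{g^2/4}=\sqrt2.$$

Hence $\mathbb Ee^{mX/(4k)}\le2^{m/2}$. For $X_0=2k+4k^2\log(2e\tau)/m$, Markov's inequality gives

$$\Pr\{X\ge X_0\}\le(2/e)^{m/2}(2e\tau)^{-k}.$$

There are $2^k\binom Mk\le(2e\tau)^k$ choices of $J$ and signs. We can therefore fix the vectors, independently of the controller, so that $X<X_0$ for every choice.

If one input exposed $k$ of the vectors, suitable signs would give $X>k^2\delta^2/2\ge X_0$. So each input exposes at most $k-1<M/\tau$ vectors. The $\tau$ inputs of a window leave at least one vector unexposed.

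(b) The controller does not know the subsystems, so the fictitious inputs do not depend on the vectors. By Hoeffding's inequality, a given $b_i$ is exposed in a given window with probability at most

$$2\tau e^{-\delta^2m/4}\le e^{-\delta^2m/8}.$$

All $M$ vectors are exposed in that window with probability at most $e^{-Mm\delta^2/8}$. Let $N$ be the largest integer strictly below $e^{Mm\delta^2/8}$. By the union bound, some choice of vectors leaves one unexposed in each of the first $N$ windows. ∎

***Corollary 1***: *There are $c,C$, depending only on $L$, such that for all $m\ge1$, $M\ge2$ and $\tau\ge C\log^2M$,*

$$c\,\psi\le\delta^*(\tau,M,m)\le C\psi,\qquad\psi=\min\Big\{1,\sqrt{\frac\tau M+\frac{\log\tau}m}\Big\}.$$

*The same bounds hold for the worst-case margin of output-feedback stabilization under Assumptions 2–3.*

**Proof**: Let $\delta\le c\psi$. Then $\delta\le c$, and either $\delta^2M\le2c^2\tau$ or $\delta^2m\le2c^2\log\tau$. For small $c$, the first alternative gives (i). The second gives $e^{C\delta^2m}\le\sqrt\tau$, and hence (ii). Theorem 1 with $\varepsilon=1$, or Theorem 2, now gives the lower bound. The upper bound is Theorem 3(a), since $\log(2e\tau)\le3\log\tau$ for $\tau\ge3$. ∎

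For $\bar r=0$, let $\Gamma^*$ be the infimum over controllers of the worst-case overshoot $\sup_t\|x_t\|/\|x_0\|$ under Assumptions 1–2, taken for the least favourable reference model.

***Corollary 2***: *Let $\tau\ge C\log^2M$ and $\delta\le c$.*

*(a) If $\delta^2\le c(\log\tau)/m$, then $\log\Gamma^*\le C\sqrt\tau\,Mn(n+m)\log(3L/\delta)$.*

*(b) If $\delta^2\ge8\log(2\tau)/m$, $\ \log M\le\delta^2M\le c\tau$ and $m<n\le e^m$, then*

$$c\,Mm\delta^2\le\log\log\Gamma^*\le C\,Mm\delta^2.$$

**Proof**: Part (a) is Theorem 1 in case (ii). In part (b), condition (i) holds and $\log D\le Cm\log M\le CMm\delta^2$. Theorem 1 therefore gives the upper bound, and Theorem 3(b) gives the lower bound. ∎

***Remark***: Letting $M\to\infty$ in Theorem 3(a) shows that, if subsystems need not recur, a margin $\delta$ requires $\tau\ge e^{\delta^2m/8}/(2e)$. With $M$ recurring subsystems and $\delta\le c$, a dwell time of $C(\delta^2M+\log M)$ suffices in every dimension. The exact margin for $\tau<C\log^2M$, the cost of learning with randomized controllers, and efficient implementation are not settled here.
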